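\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{lemA}{Lemma}
\renewcommand{\thelemA}{A.\arabic{lemA}}
\newtheorem{lemB}{Lemma}
\renewcommand{\thelemB}{B.\arabic{lemB}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CI}{\mathrm{CI}_T}

\title{Detection Boundaries for Coefficient Randomness in Autoregressions with Nonregular Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the variance of a random autoregressive coefficient can be and still be detected. The mean root is nonnegative and may be stationary, mildly integrated or local to unity. The coefficient shock is a linear combination of the disturbance and an independent variable, both with four moments. The disturbance has a smooth density on an interval, with power behavior at any finite endpoint. We prove lower bounds for all tests against local alternatives. One rank procedure attains them, logarithmic factors included, without knowing the density or the correlation, and its level is valid in finite samples. Near a unit root and with independent shocks, the familiar variance order $T^{-3/2}$ is optimal for normal disturbances and for centered $\chi^2(k)$ disturbances with $k>8$. For $k<8$ the optimal order is $T^{-1-4/k}$. With correlated shocks, ignorance of the mean root can cost a power of $T$. For $\chi^2(1)$ disturbances and every nonzero correlation, we construct a coefficient shock whose boundary near a unit root is $T^{-5}$ if the root is known and $T^{-2}$ if it is not.
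\end{abstract}

\section{Introduction}

Our subject is the problem of testing $H_0:\omega_T^2=0$ in the autoregression
\begin{align}
y_t=(\rho_T+\omega_Tv_t)y_{t-1}+\varepsilon_t,\qquad t=1,\ldots,T, \label{model}
\end{align}
where $\omega_T\ge0$, the pairs $(\varepsilon_t,v_t)$ are i.i.d.\ with mean zero, and $v_t$ has unit variance. Tests have been developed by Nicholls and Quinn (1982), Lee (1998), Nagakura (2009) and Horv\'ath and Trapani (2019), among others. At a unit root, McCabe and Smith (1998) and Nishi and Kurozumi (2022) compared tests along the alternatives $\omega_T^2=c^2/T^{3/2}$.

Nishi (2023) extended this analysis to $\rho_T=1+a/T$ and $\mathrm{Corr}(\varepsilon_t,v_t)=q/T^{1/4}$. That paper shows that the correlation can damage the Lee--Nagakura test, and it proposes a Wald test from a regression of squared residuals on $y_{t-1}$ and $y_{t-1}^2$. The statistic is corrected for skewness, and a Bonferroni step deals with the unknown $\rho_T$. Size is examined under normal, $\chi^2(10)$ and $\chi^2(1)$ disturbances. In power simulations with normal disturbances, little is lost by not knowing $\rho_T$.

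Two questions remain. Can any test detect a variance of smaller order? And is the cost of an unknown root always small? We answer both for a class of densities that contains the three just mentioned, when $v_t$ is linear in $\varepsilon_t$ and an independent variable. The answers depend on two numbers $\gamma_1\le\gamma_2$, one for each end of the support of $\varepsilon_t$. A finite endpoint has index $\gamma$ if the density at distance $w$ from it is of order $w^{\gamma-1}$. A regular infinite tail has index $\infty$.

On the first question, the localization in Nishi (2023) is the detection boundary exactly when $\gamma_1>4$. This covers the normal and $\chi^2(10)$ designs. In the $\chi^2(1)$ design with independent shocks, the boundary for $\omega_T^2$ is $T^{-5}$ rather than $T^{-3/2}$, and it is attained without knowledge of the root or the density.

On the second question, the part of $v_t$ that is independent of $\varepsilon_t$ is detected at the same rate whether or not $\rho_T$ is known. The correlated part behaves differently. Its rate is governed by $\gamma_1$ when $\rho_T$ is known and by $\gamma_2$ when it is not. The reason is that this part dilates the law of the disturbance, and a change in the root moves the center of the dilation. The center can be placed on either endpoint, but not on both.

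The closest optimality theory is that of Akharif and Hallin (2003), who proved local asymptotic normality for stationary random-coefficient autoregressions with smooth densities. Akharif, Fihri, Hallin and Mellouk (2020) treated regressions. Related tests for heterogeneity rest on second derivatives of a likelihood or of moment conditions (Chesher, 1984; Gu, 2016; Qian, 2026). These are regular problems, in which the detectable variance is of order $T^{-1/2}$. The role of the endpoint index in \emph{estimating a location}, including the logarithm at index 2, is classical (Ibragimov and Has'minskii, 1981; Smith, 1985). It has been used to estimate a constant autoregressive root (Davis and McCormick, 1989; Ing and Yang, 2014; Hsiao, Huang and Ing, 2018), and Shimizu and Otsu (2024) study optimal tests under parameter-dependent support. We are not aware of earlier results on the boundary for coefficient randomness under such densities, or on its dependence on knowledge of the root.

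Section 2 gives the boundary for known $\rho_T$ and introduces the rank procedure. Section 3 treats unknown $\rho_T$. Section 4 contains examples, and Section 5 discusses limitations. All proofs are in the appendices.

\section{The Case of Known $\rho_T$}

\subsection{The effect of the endpoints}

Let $s_T:=\min\{T,1/(1-\rho_T)_+\}^{1/2}$, with $1/0=\infty$. This is the scale of $y_t$. It is of order $T^{1/2}$ when $\rho_T=1+a/T$, and of order one for a fixed stationary root.

\begin{asm}\label{a1}
(a) The sequences $\{\varepsilon_t\}$ and $\{u_t\}$ are i.i.d.\ and independent of each other. Their laws do not depend on $T$ and have mean zero, variance one and finite fourth moments. For some $r_T\in[-1,1]$,
\[
v_t=r_T\varepsilon_t+(1-r_T^2)^{1/2}u_t .
\]
(b) $y_0=0$, $0\le\rho_T\le1+\bar a/T$ for a constant $\bar a$, and $\omega_Ts_T\to0$.
\end{asm}

The correlation $r_T$ is an arbitrary sequence. The unit variance of $\varepsilon_t$ is a normalization, since our procedure is scale invariant. The condition $\omega_Ts_T\to0$ says that the alternative is local. It holds under the localization of Nishi (2023).

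\begin{asm}\label{a2}
The distribution function $F$ of $\varepsilon_t$ has a density $f$ that is positive and twice continuously differentiable on an open interval, and zero elsewhere. Each endpoint of the interval is of one of two types.
\begin{itemize}
\item[(i)] It is finite, and at distance $w$ from it the density equals $w^{\gamma-1}\ell(w)$ for some $\gamma\in(0,\infty)$. As $w\downarrow0$, $\ell(w)\to\ell_0\in(0,\infty)$, $w\ell'(w)\to0$ and $w^2\ell''(w)=O(1)$.
\item[(ii)] It is infinite, and $\{(L')^4+(L'')^2\}f$ is integrable near it, where $L:=\log f$. In this case we set $\gamma=\infty$.
\end{itemize}
We call $\gamma$ the index of the endpoint and denote the two indices by $\gamma_1\le\gamma_2$.
\end{asm}

Standardized normal, logistic, gamma, Weibull and beta laws satisfy both assumptions, as do Student laws with more than four degrees of freedom. For $\chi^2(k)$ we have $(\gamma_1,\gamma_2)=(k/2,\infty)$.

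Write $z_t(\bar\rho):=y_t-\bar\rho y_{t-1}$ and
\[
x_t:=y_{t-1}/s_T,\qquad h_T:=\omega_Ts_T(1-r_T^2)^{1/2},\qquad d_T:=\omega_Ts_Tr_T .
\]
For every real $\mu$,
\begin{align}
z_t(\rho_T+\mu\omega_Tr_T)=\varepsilon_t+x_t\{d_T(\varepsilon_t-\mu)+h_Tu_t\}. \label{key}
\end{align}
At the true root, $\mu=0$, the residual law is therefore $F$ dilated about zero and blurred by independent noise. To measure these two effects, define for $p\in\{2,4\}$
\[
\phi_p(\gamma,s):=\begin{cases}|s|^{\min(\gamma,p)},&\gamma\ne p,\\ |s|^p\log(e+1/|s|),&\gamma=p,\end{cases}
\]
with $\phi_p(\gamma,0)=0$, and put
\begin{align}
\Delta_{1,T}:=T\{\phi_4(\gamma_1,h_T)+\phi_2(\gamma_1,d_T)\}. \label{D1}
\end{align}
Let $Q_T$ be the law of $(y_1,\ldots,y_T)$ under \eqref{model}. Let $P_{T,\rho}$ be its law under $H_0$ with root $\rho$, the same $F$, and $y_0=0$. We write $\mathrm{TV}$ for total variation distance.

\begin{thm}\label{t1}
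Under Assumptions \ref{a1} and \ref{a2}, if $\Delta_{1,T}\to0$, then $\mathrm{TV}(Q_T,P_{T,\rho_T})\to0$. Hence the power of every test exceeds its size by at most $o(1)$, even if it uses $\rho_T$, $r_T$ and the laws of $\varepsilon_t$ and $u_t$.
\end{thm}

The critical indices have a simple explanation. At distance $w$ from an endpoint, noise of size $h$ changes the density by a relative amount of order at most $h^2/w^2$, and a dilation of size $d$ by at most $|d|/w$. The squares of these quantities are integrable against $w^{\gamma-1}$ when $\gamma>4$ and $\gamma>2$, respectively.

\subsection{A test that does not require the density}

We compare residuals at dates with different values of $y_{t-1}$. For $A,B\in\mathbb R^n$, let $B_{(k)}$ be the $k$th smallest entry of $B$ and put
\[
D_k=D_k(A,B):=\#\{i:A_i<B_{(k)}\}-k .
\]
Let $\mathcal K$ be the set of powers of two in $[1,n]$, and $\mathcal K':=\mathcal K\cap[n^{1/2},n^{2/3}]$. Define
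\begin{align}
R_0(A,B):=\max\Bigl\{\max_{k\le n}\frac{D_k}{n^{1/2}},\ \max_{k\in\mathcal K}\frac{D_k}{k^{3/4}},\ \frac1{|\mathcal K'|^{1/2}}\sum_{k\in\mathcal K'}\frac{D_k}{k^{1/2}}\Bigr\}, \label{R0}
\end{align}
omitting the last term if $\mathcal K'$ is empty. The first term responds to changes in the body of the distribution and the second to changes at its lower end. The third accumulates weak evidence over many scales, which is needed at the critical indices. To cover the upper end, set
\[
R(A,B):=\max\{R_0(A,B),R_0(-B,-A)\}.
\]
This statistic is nonincreasing in each $A_i$ and nondecreasing in each $B_i$. Let $cv(n,\beta)$ be the smallest $\lambda$ with $P(R(U,U')>\lambda)\le\beta$, where $U$ and $U'$ are independent uniform samples of size $n$. For a level $\alpha\in(0,1)$, proceed as follows.

\begin{itemize}
\item[Step 1.] For each integer $m\ge2$ with $n_m:=\lfloor T/m^3\rfloor\ge1$, put $t_m:=\lfloor T/m\rfloor$. For each integer $j$ with $-m^2\le j<m^2$, let cell $j$ consist of the dates $t\in(t_m,T]$ with
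\[
j|y_{t_m}|/m<y_{t-1}\le(j+1)|y_{t_m}|/m .
\]
Call the cell positive if $j\ge0$, negative if $j<0$, and full if it has at least $n_m$ dates. For a full cell, let $Z_{m,j}(\bar\rho)$ list the residuals $z_t(\bar\rho)$ at its first $n_m$ dates.
\item[Step 2.] Discard the value $\bar\rho$ if
\[
R\bigl(Z_{m,j}(\bar\rho),Z_{m,j'}(\bar\rho)\bigr)>cv\bigl(n_m,\alpha/(2m^6)\bigr)
\]
for some $m$ and some full cells $j,j'$ of opposite signs. Let $\CI$ be the set of real values that are not discarded.
\end{itemize}
When $\rho_T$ is known, we reject $H_0$ if $\rho_T\notin\CI$.

\begin{thm}\label{t2}
(a) Under $H_0$, $P(\rho_T\notin\CI)\le\alpha$ for every $T$, every real $\rho_T$, every law of the i.i.d.\ disturbances, and every $y_0$ independent of them.

(b) Under Assumptions \ref{a1} and \ref{a2}, if $\Delta_{1,T}\to\infty$, then $Q_T(\rho_T\notin\CI)\to1$.
\end{thm}

In view of Theorems \ref{t1} and \ref{t2}, we call $\Delta_{1,T}\asymp1$ the detection boundary for a known root.

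\begin{rem}
The ingredients of the procedure are old. The $D_k$ are centered placements (Orban and Wolfe, 1982), and counting observations beyond the extreme of another sample goes back at least to Rosenbaum (1954). Validity rests on the fact that predictable selection preserves an i.i.d.\ sequence (Doob, 1936). This is why the cell width is fixed at date $t_m$ and only later dates are used. It also explains why no skewness correction is needed.
\end{rem}

\section{The Case of Unknown $\rho_T$}

When the root is unknown, the alternative must be distinguished from every $P_{T,\rho}$. By \eqref{key}, changing the hypothesized root changes the center $\mu$ of the dilation. If $\mu$ is the endpoint with index $\gamma_1$, the dilation leaves that endpoint in place. This leads to
\begin{align}
\Delta_{2,T}:=T\{\phi_4(\gamma_1,h_T)+\phi_2(\gamma_2,d_T)\}, \label{D2}
\end{align}
which differs from \eqref{D1} only in the index of the second term.

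\begin{thm}\label{t3}
Under Assumptions \ref{a1} and \ref{a2}, if $\Delta_{2,T}\to0$, there is a sequence $\rho_T'=\rho_T+o(s_T^{-1}T^{-1/2})$ such that $\mathrm{TV}(Q_T,P_{T,\rho_T'})\to0$. Hence a test that has asymptotic level $\alpha$ uniformly over $|\rho-\rho_T|\le s_T^{-1}T^{-1/2}$ has asymptotic power at most $\alpha$, even if it uses $r_T$ and the laws of $\varepsilon_t$ and $u_t$.
\end{thm}

For the matching test, observe that raising $\bar\rho$ lowers the residuals in positive cells and weakly raises those in negative cells. Each comparison in Step 2 is thus monotone in $\bar\rho$, so $\CI$ is an interval. We reject $H_0$ when this interval is empty. Eliminating a nuisance parameter by inverting exact tests is a standard device; see Dufour and Kiviet (1998) for autoregressions. The next theorem shows that here it loses nothing in rate.

\begin{thm}\label{t4}
(a) Under the conditions of Theorem \ref{t2}(a), $P(\CI=\emptyset)\le\alpha$.

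(b) Under Assumptions \ref{a1} and \ref{a2}, if $\Delta_{2,T}\to\infty$, then $Q_T(\CI=\emptyset)\to1$.
\end{thm}

\begin{rem}
The two boundaries agree for every sequence $r_T$ if and only if $\gamma_1>2$ or $\gamma_1=\gamma_2$. Otherwise, taking $r_T=1$, one can choose $\omega_T$ with $\Delta_{1,T}\to\infty$ and $\Delta_{2,T}\to0$. The known-root test then has power tending to one, while every test that is valid uniformly in the root has trivial power. No choice of confidence interval in a Bonferroni procedure can close this gap.
\end{rem}

\section{Examples}

\subsection{Boundaries near a unit root}

Let $\rho_T=1+a/T$. The localization $\omega_T=c/T^{3/4}$, $r_T=q/T^{1/4}$ of Nishi (2023), with $c>0$, gives $h_T\asymp T^{-1/4}$ and $d_T=O(T^{-1/2})$. If $\gamma_1>4$, both \eqref{D1} and \eqref{D2} are then of order one, so no test improves on this rate. If $\gamma_1\le4$, both diverge, and our feasible test has power tending to one for every $c>0$. By Theorem 3 of Nishi (2023), which also assumes $\E[v_t^8]<\infty$, the modified Lee--Nagakura, $t$ and Wald tests have limiting power below one against the same alternatives, even with $\rho_T$ known.

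Table \ref{tab} solves \eqref{D1} and \eqref{D2} for a fixed correlation $r$. When $\gamma_1>2$, a nonzero correlation improves the rate. When $\gamma_1<2$, it never does, and with an unknown root it can worsen the rate.

\begin{table}[ht]
\centering\small
\caption{Order of $\omega_T^2$ on the detection boundary when $\rho_T=1+a/T$}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
&$r=0$&\multicolumn{2}{c|}{$0<|r|<1$}&\multicolumn{2}{c|}{$|r|=1$}\\
Standardized law&either case&known $\rho_T$&unknown&known $\rho_T$&unknown\\ \hline
Normal, $\chi^2(10)$&$T^{-3/2}$&$T^{-2}$&$T^{-2}$&$T^{-2}$&$T^{-2}$\\
$\chi^2(8)$&$(T^3\log T)^{-1/2}$&$T^{-2}$&$T^{-2}$&$T^{-2}$&$T^{-2}$\\
$\chi^2(6)$&$T^{-5/3}$&$T^{-2}$&$T^{-2}$&$T^{-2}$&$T^{-2}$\\
$\chi^2(4)$&$T^{-2}$&$T^{-2}/\log T$&$T^{-2}$&$T^{-2}/\log T$&$T^{-2}$\\
$\chi^2(2)$&$T^{-3}$&$T^{-3}$&$T^{-3}$&$T^{-3}$&$T^{-2}$\\
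$\chi^2(1)$&$T^{-5}$&$T^{-5}$&$T^{-5}$&$T^{-5}$&$T^{-2}$\\
Uniform&$T^{-3}$&$T^{-3}$&$T^{-3}$&$T^{-3}$&$T^{-3}$\\
Beta$(1/2,1)$&$T^{-5}$&$T^{-5}$&$T^{-5}$&$T^{-5}$&$T^{-3}$\\ \hline
\end{tabular}
\end{table}

For a fixed root in $[0,1)$, every entry of the table is multiplied by $T$.

\subsection{A polynomial loss at every nonzero correlation}

In Table \ref{tab}, a polynomial loss appears only at $|r|=1$. This is a feature of the linear specification of $v_t$. The following construction produces the loss at any nonzero correlation.

\begin{thm}\label{t5}
Let $\varepsilon_t$ be as in Assumptions \ref{a1} and \ref{a2}, with a left endpoint $b$ of index $\gamma<2$ and a right endpoint of index greater than 2. Fix $r\in[-1,1]\setminus\{0\}$ and define
\[
v_t:=r\varepsilon_t+r'(\varepsilon_t-b)\zeta_t,\qquad r':=\{(1-r^2)/(1+b^2)\}^{1/2},
\]
where the $\zeta_t$ are i.i.d.\ symmetric signs, independent of $\{\varepsilon_t\}$. Then $v_t$ has mean zero, variance one and correlation $r$ with $\varepsilon_t$. Under Assumption \ref{a1}(b), the conclusions of Theorems \ref{t1}--\ref{t4} hold with
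\[
\Delta_{1,T}=T(\omega_Ts_T)^{\gamma},\qquad \Delta_{2,T}=T(\omega_Ts_T)^2 .
\]
\end{thm}

For $\chi^2(1)$ disturbances this $v_t$ has all moments. With $\rho_T=1+a/T$, the boundary for $\omega_T^2$ is $T^{-5}$ when the root is known and $T^{-2}$ when it is not.

\section{Conclusion and Discussion}

Under Assumptions \ref{a1} and \ref{a2}, the density of the disturbance affects the detection rate only through its two endpoint indices. The usual localization can be improved exactly when the smaller index is at most 4. Knowledge of the root can change the rate exactly when the smaller index is at most 2 and the two indices differ. One distribution-free confidence interval attains all of these boundaries.

The results concern rates for fixed laws of $\varepsilon_t$ and $u_t$. They do not give the best power on the boundary. The allocation of the level in Step 2 was chosen for ease of proof, and we make no claim that the procedure beats regression-based tests in samples of moderate size. The fast rates also require the series to be recorded precisely enough to resolve the endpoint. Densities with interior singularities, such as the Laplace, and roots more explosive than local to unity are not covered.

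\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Akharif, A., M. Fihri, M. Hallin and A. Mellouk (2020). Optimal pseudo-Gaussian and rank-based random coefficient detection in multiple regression. \emph{Electronic Journal of Statistics} 14, 4207--4243.

Akharif, A. and M. Hallin (2003). Efficient detection of random coefficients in autoregressive models. \emph{Annals of Statistics} 31, 675--704.

Chesher, A. (1984). Testing for neglected heterogeneity. \emph{Econometrica} 52, 865--872.

Davis, R. A. and W. P. McCormick (1989). Estimation for first-order autoregressive processes with positive or bounded innovations. \emph{Stochastic Processes and their Applications} 31, 237--250.

Doob, J. L. (1936). Note on probability. \emph{Annals of Mathematics} 37, 363--367.

Dufour, J.-M. and J. F. Kiviet (1998). Exact inference methods for first-order autoregressive distributed lag models. \emph{Econometrica} 66, 79--104.

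Gu, J. (2016). Neyman's $C(\alpha)$ test for unobserved heterogeneity. \emph{Econometric Theory} 32, 1483--1522.

Horv\'ath, L. and L. Trapani (2019). Testing for randomness in a random coefficient autoregression model. \emph{Journal of Econometrics} 209, 338--352.

Hsiao, W.-C., H.-Y. Huang and C.-K. Ing (2018). Interval estimation for a first-order positive autoregressive process. \emph{Journal of Time Series Analysis} 39.

Ibragimov, I. A. and R. Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Ing, C.-K. and C.-Y. Yang (2014). Predictor selection for positive autoregressive processes. \emph{Journal of the American Statistical Association} 109, 243--253.

Jacod, J. and A. N. Shiryaev (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Lee, S. (1998). Coefficient constancy test in a random coefficient autoregressive model. \emph{Journal of Statistical Planning and Inference} 74, 93--101.

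McCabe, B. P. M. and R. J. Smith (1998). The power of some tests for difference stationarity under local heteroscedastic integration. \emph{Journal of the American Statistical Association} 93, 751--761.

Nagakura, D. (2009). Testing for coefficient stability of AR(1) model when the null is an integrated or a stationary process. \emph{Journal of Statistical Planning and Inference} 139, 2731--2745.

Nicholls, D. F. and B. G. Quinn (1982). \emph{Random Coefficient Autoregressive Models: An Introduction}. Springer.

Nishi, M. (2023). Testing for coefficient randomness in local-to-unity autoregressions. arXiv:2301.04853.

Nishi, M. and E. Kurozumi (2022). Stochastic local and moderate departures from a unit root and its application to unit root testing. Discussion Paper 2022-02, Hitotsubashi University.

Orban, J. and D. A. Wolfe (1982). A class of distribution-free two-sample tests based on placements. \emph{Journal of the American Statistical Association} 77, 666--672.

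Phillips, P. C. B. (1987). Towards a unified asymptotic theory for autoregression. \emph{Biometrika} 74, 535--547.

Qian, E. (2026). Testing for omitted heterogeneity. arXiv:2612.31512.

Rosenbaum, S. (1954). Tables for a nonparametric test of location. \emph{Annals of Mathematical Statistics} 25, 146--150.

Shimizu, Y. and T. Otsu (2024). Optimal testing in a class of nonregular models. arXiv:2403.16413.

Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. \emph{Biometrika} 72, 67--90.
\par\endgroup

\section*{Appendix A: Properties of the Rank Procedure}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

In the appendices, $c$ and $C$ are positive constants that do not depend on $T$. To prove that a probability tends to one, it suffices to do so along a further subsequence of any given subsequence. We use this repeatedly.

\begin{lemA}\label{unif}
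Fix $\bar\rho$, $m$ and two distinct cells $j,j'$, and let $n=n_m$. Let $F_t$ be the conditional distribution function of $z_t:=z_t(\bar\rho)$ given $y_0,\ldots,y_{t-1}$. On an enlarged probability space there are i.i.d.\ uniform variables $U_1,\ldots,U_n,U_1',\ldots,U_n'$ such that, almost surely and for $i\le n$, $z_t=F_t^{-1}(U_i)$ if $t$ is the $i$th date of cell $j$, and $z_t=F_t^{-1}(U_i')$ if $t$ is the $i$th date of cell $j'$. The same construction applies to $-z_t$.
\end{lemA}

\begin{proof}
With auxiliary independent uniforms $V_t$, put $W_t:=F_t(z_t-)+V_t\{F_t(z_t)-F_t(z_t-)\}$. Then $W_t$ is uniform and independent of the past, including past $V$'s, and $z_t=F_t^{-1}(W_t)$ almost surely. Take the $W_t$ at the first $n$ dates of each cell. If a cell is not full, complete its list after date $T$ with fresh uniforms.

Attach to each of the $2n$ positions a bounded function with integral one on $[0,1]$. The position filled at a date, if any, is determined by the past. The running product of these functions, evaluated at the variables drawn so far, is therefore a martingale. Its final value has mean one, which identifies the joint law.
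\end{proof}

\begin{lemA}\label{tight}
For independent uniform samples, the third term in \eqref{R0} is $O_p(1)$. Moreover, $\sup_ncv(n,\beta)<\infty$ for each $\beta\in(0,1)$.
\end{lemA}

\begin{proof}
The first term in \eqref{R0} is at most $n^{1/2}$ times the uniform distance between the two empirical distribution functions, which is $O_p(1)$. Conditioning on the second sample and using the moments of uniform order statistics gives, for $k\le l$,
\[
\E D_k=-\frac{k}{n+1},\qquad \mathrm{Cov}(D_k,D_l)=\frac{n(2n+1)k(n+1-l)}{(n+1)^2(n+2)}\in[0,2k].
\]
Hence the second term exceeds $\lambda>0$ with probability at most $2\lambda^{-2}\sum_{i\ge0}2^{-i/2}$. The third has mean $o(1)$ and variance at most $2\sum_{i\in\mathbb Z}2^{-|i|/2}$. Finally, $R_0(-U',-U)$ has the same law as $R_0(U,U')$.
\end{proof}

The next two lemmas use only Assumptions \ref{a1}(b) and \ref{a2} and the fact that the $(\varepsilon_t,v_t)$ are i.i.d.\ with zero means and unit variances. They therefore also apply in Theorem \ref{t5}.

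\begin{lemA}\label{occ}
Every subsequence has a further subsequence along which the following hold.
\begin{itemize}
\item[(a)] The empirical measure $\nu_T$ of $x_1,\ldots,x_T$ converges in distribution to a random probability measure $\nu$ whose support almost surely contains a neighborhood of zero.
\item[(b)] For each $m$, $|y_{t_m}|/s_T\Rightarrow Y_m$. As $m\to\infty$, $Y_m/m\to0$ and $mY_m\to\infty$ in probability.
\end{itemize}
\end{lemA}

\begin{proof}
We have $\sum_{0\le i<T}\rho_T^{2i}\le Cs_T^2$. Put $y_t^0:=\sum_{i=1}^t\rho_T^{t-i}\varepsilon_i$ and $M:=\max_{t\le T}\E y_t^2$. The terms of $y_t-y_t^0=\omega_T\sum_{i=1}^t\rho_T^{t-i}v_iy_{i-1}$ are orthogonal, so
\[
\E(y_t-y_t^0)^2\le C\omega_T^2s_T^2M=o(M).
\]
It follows that $M=O(s_T^2)$ and $\max_t\E(y_t-y_t^0)^2=o(s_T^2)$. We may thus replace $y_t$ by $y_t^0$. Along a subsequence, one of two cases occurs.

Suppose $T(\rho_T-1)\to a\in\mathbb R$. Then $s_T^2/T$ has a positive limit, and $T^{-1/2}y^0_{\lfloor T\cdot\rfloor}\Rightarrow J_a$, where $J_a(s)=e^{as}\int_0^se^{-aw}dW(w)$ for a standard Brownian motion $W$ (Phillips, 1987). So $\nu$ is the occupation measure of a multiple of $J_a$ on $[0,1]$. The path is continuous and almost surely takes both signs, which gives (a). Part (b) holds because $J_a(1/m)$ is centered normal with variance asymptotic to $1/m$.

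Suppose instead that $T(1-\rho_T)\to\infty$ and $\rho_T\to\rho_0\in[0,1]$. For $t/T$ bounded away from zero, $y_t^0/s_T$ converges in distribution to a fixed law $\nu$. If $\rho_0=1$, this law is $N(0,1/2)$ by the Lindeberg theorem. If $\rho_0<1$, it is the law of $(1-\rho_0)^{1/2}\sum_{i\ge0}\rho_0^i\varepsilon_{i+1}$. In the latter case the sum over $i\ge1$ has zero in its support: finitely many initial terms are small with positive probability, and the independent remainder has small variance. In both cases $\nu$ has no atoms and its support contains a neighborhood of zero. This proves (b).

For bounded Lipschitz $g$, the covariance of $g(y_t^0/s_T)$ and $g(y_{t+k}^0/s_T)$ is at most $C\rho_T^k$ in absolute value, since $y^0_{t+k}-\rho_T^ky_t^0$ is independent of $y_t^0$. The sample average of $g(y_t^0/s_T)$ thus has variance $O(1/\{T(1-\rho_T)\})$, and its mean tends to $\int g\,d\nu$. This proves (a).
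\end{proof}

We now state sufficient conditions for discarding a deterministic sequence $\bar\rho_T$. Let $G_x$ be the distribution function of $z_t(\bar\rho_T)$ given $x_t=x$; it depends on $T$. For nondegenerate compact intervals $I,I'$, put $\underline G:=\inf_{x\in I}G_x$ and $\overline G:=\sup_{x\in I'}G_x$. Consider three conditions.
\begin{itemize}
\item[(S1)] For some $w$, $T^{1/2}\{\underline G(w)-\overline G(w)\}\to\infty$.
\item[(S2)] For some $w$, $T\underline G(w)\to\infty$ and $\underline G(w)\ge8\overline G(w)$ for large $T$.
\item[(S3)] There is $\lambda_T\to\infty$ such that, for large $T$ and every $p\in[T^{-3/5},T^{-1/4}]$, some $w$ satisfies $\overline G(w)<p$ and $\underline G(w)\ge p+\lambda_T\{p/(T\log T)\}^{1/2}$.
\end{itemize}
Write $I\prec I'$ if one of these holds, or if one holds for the distribution functions of $-z_t(\bar\rho_T)$ with $I$ and $I'$ interchanged. Call $\bar\rho_T$ \emph{too large} if, for every $\eta>0$, there are intervals $I_+\subset(0,\eta)$ and $I_-\subset(-\eta,0)$ with $I_+\prec I_-$. Call it \emph{too small} if the same holds with $I_-\prec I_+$. A sequence can have both properties.

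\begin{lemA}\label{excl}
If $\bar\rho_T$ is too large, then $\CI\cap[\bar\rho_T,\infty)=\emptyset$ with probability tending to one. If it is too small, the same holds for $(-\infty,\bar\rho_T]$. If it is both, $Q_T(\CI=\emptyset)\to1$.
\end{lemA}

\begin{proof}
First fix $I\prec I'$, an integer $m$, and two distinct cells. Note that $n=n_m\asymp T$. Let $E$ be the event that both cells are full and that their values of $x_t$ lie in $I$ and $I'$, respectively. Let $A,B$ be their residual vectors at $\bar\rho_T$. We claim that
\begin{align}
Q_T(E\cap\{R(A,B)\le\lambda\})\to0\quad\text{for every fixed }\lambda. \label{div}
\end{align}
It suffices to treat (S1)--(S3) for $z_t$, since the same argument applies to $R_0(-B,-A)$. Take the uniforms of Lemma \ref{unif}. On $E$, the inequality $U'_{(k)}>\overline G(w)$ forces $B_{(k)}>w$, and $U_i\le\underline G(w)$ forces $A_i\le w$. Therefore
\begin{align}
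U'_{(k)}>\overline G(w)\quad\Longrightarrow\quad D_k(A,B)\ge\#\{i:U_i\le\underline G(w)\}-k. \label{comp}
\end{align}
This lower bound involves only the uniforms, so we can study it without conditioning on $E$.

Under (S1), take $k=1+\#\{i:U_i'\le\overline G(w)\}=n\overline G(w)+O_p(n^{1/2})$. Then $k\le n$ with probability tending to one. The bound in \eqref{comp} is $n\{\underline G(w)-\overline G(w)\}+O_p(n^{1/2})$, so the first term of \eqref{R0} diverges.

Under (S2), put $N:=n\underline G(w)\to\infty$ and take $k\in\mathcal K\cap(N/4,N/2]$. The number of $U_i'\le\overline G(w)$ is at most $N/8+o_p(N)$, so \eqref{comp} applies with probability tending to one. Its bound is at least $N/2+o_p(N)$, so the second term diverges.

Under (S3), let $k\in\mathcal K'$ and $p:=U'_{(k)}$. By Chebyshev's inequality, $p\in[k/(2n),2k/n]$ except with probability $O(1/k)$, and this interval lies in $[T^{-3/5},T^{-1/4}]$ for large $T$. Then \eqref{comp} gives
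\[
D_k(A,B)\ge D_k(U,U')+N_k,
\]
where $N_k$ counts the $U_i$ in $[p,p+\lambda_T\{p/(T\log T)\}^{1/2}]$. Given $U'$, $N_k$ is binomial with mean at least $c\lambda_T(k/\log T)^{1/2}$. It falls below half its mean with probability $O((\log T/k)^{1/2})$. These failure probabilities sum to $o(1)$ over $\mathcal K'$. Since $|\mathcal K'|\asymp\log T$, Lemma \ref{tight} bounds the third term below by $c\lambda_T+O_p(1)$. This proves \eqref{div}.

It remains to find suitable cells. Suppose $\bar\rho_T$ is too large, pass to a subsequence as in Lemma \ref{occ}, and fix $\beta>0$. Choose $\eta$ so that the support of $\nu$ contains $[-\eta,\eta]$ with probability greater than $1-\beta$. Take the corresponding $I_+\prec I_-$, and let $I_\pm^\circ$ be their open middle thirds. By the portmanteau theorem, there is $c_0>0$ such that both $\nu_T(I_\pm^\circ)$ exceed $2c_0$ with probability at least $1-2\beta$ for large $T$.

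Next choose a fixed $m\ge2/c_0$ so large that, with probability at least $1-\beta$ for large $T$, the cells cover $[-\eta,\eta]$ in the scale of $x_t$ and are narrower than both $I_\pm^\circ$. Lemma \ref{occ}(b) permits this. On these events, at least $c_0T$ dates after $t_m$ have $x_t\in I_+^\circ$. One of the $2m^2$ cells receives at least $c_0T/(2m^2)\ge n_m$ of them. That cell is full and positive, and all its values of $x_t$ lie in $I_+$. In the same way we obtain a full negative cell for $I_-$.

There are finitely many pairs of cells for this $m$. By \eqref{div} and Lemma \ref{tight}, with lower limiting probability at least $1-3\beta$, some pair with $A$ positive and $B$ negative discards $\bar\rho_T$. For this pair $R$ is nondecreasing in $\bar\rho$, so it discards all larger values. Let $\beta\downarrow0$. The second assertion is proved in the same way, and the third follows from the first two.
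\end{proof}

\section*{Appendix B: Proofs of Results in Section 2}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Write $H(X,Y)$ for the $L^2$ distance between the square roots of the densities of $X$ and $Y$, with respect to a common dominating measure. Then $\mathrm{TV}\le H\le\sqrt2$, and $H^2$ is convex in each law. Applying a common map, or adding common independent noise, cannot increase $H$.

\begin{lemB}\label{hel}
Let $\varepsilon$ and $u$ be as in Assumptions \ref{a1} and \ref{a2}. Let $\mu$ be zero or a finite endpoint, and let $\gamma(\mu)$ be the smallest index among the endpoints different from $\mu$. For all real $h$ and $d$,
\[
\text{(a)}\ \ H^2(\varepsilon,\varepsilon+hu)\le C\phi_4(\gamma_1,h),\qquad
\text{(b)}\ \ H^2(\varepsilon,\varepsilon+d(\varepsilon-\mu))\le C\phi_2(\gamma(\mu),d).
\]
\end{lemB}

\begin{proof}
Since $H^2\le2$, only small nonzero $h$ and $d$ need be considered. Terms below that involve an infinite index are read as zero.

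(a) Put $\tau=|h|$. Take a smooth function $\chi$ with values in $[0,1]$ that vanishes within distance $\tau$ of the finite endpoints, equals one beyond distance $2\tau$ from them, and satisfies $|\chi'|\le C/\tau$ and $|\chi''|\le C/\tau^2$. Let $g:=f^{1/4}\chi$, which is $C^2$ on $\mathbb R$.

For functions $0\le f_1\le f_2$ we have $\|f_2^{1/2}-f_1^{1/2}\|_2^2\le\int(f_2-f_1)$. Convolution preserves both order and mass. Replacing $f$ by the subdensity $g^4$ in both laws therefore changes $H$ by at most
\begin{align}
2\Bigl\{\int(f-g^4)\Bigr\}^{1/2}\le C\tau^{\gamma_1/2}. \label{cut}
\end{align}
On the support,
\[
g'=f^{1/4}\Bigl(\chi'+\frac{\chi L'}4\Bigr),\qquad
(g^2)''=f^{1/2}\Bigl\{(\chi^2)''+(\chi^2)'L'+\chi^2\Bigl(\frac{L''}2+\frac{(L')^2}4\Bigr)\Bigr\}.
\]
At a small distance $w$ from a finite endpoint, $|L'|\le C/w$ and $|L''|\le C/w^2$. With Assumption \ref{a2}(ii), this gives
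\begin{align}
\|g'\|_4^4+\|(g^2)''\|_2^2\le C\Bigl(1+\int_\tau^1w^{\gamma_1-5}dw\Bigr)\le C\tau^{-4}\phi_4(\gamma_1,\tau). \label{sob}
\end{align}

For fixed $z$, let $X:=g(z-hu)$ and $\tilde X:=g(z-h\tilde u)$, where $\tilde u$ is an independent copy of $u$. The convolved subdensity at $z$ is $\E X^4$. By the Cauchy--Schwarz inequality,
\[
\mathrm{Var}(X^2)=\tfrac12\E[(X-\tilde X)^2(X+\tilde X)^2]\le2\{\E(X-\tilde X)^4\}^{1/2}(\E X^4)^{1/2}.
\]
Hence $0\le(\E X^4)^{1/2}-\E X^2\le2\{\E(X-\tilde X)^4\}^{1/2}$. Squaring and integrating over $z$ yields
\[
\|(\E X^4)^{1/2}-\E X^2\|_2^2\le4h^4\,\E(u-\tilde u)^4\,\|g'\|_4^4 .
\]
Taylor's formula, $\E u=0$ and Minkowski's inequality also give $\|\E X^2-g^2\|_2\le\frac12h^2\|(g^2)''\|_2$. These two bounds, together with \eqref{cut} and \eqref{sob}, prove (a).

(b) Put $\tau=|d|$, and now cut off only at the finite endpoints different from $\mu$. Then \eqref{cut} holds with $\gamma(\mu)$ in place of $\gamma_1$. After dilation by $e^\lambda$ about $\mu$, the square root of the subdensity $g^4$ becomes
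\[
e^{-\lambda/2}g^2(\mu+e^{-\lambda}(z-\mu)).
\]
For every $z\ne\mu$ this is continuously differentiable in $\lambda$. The squared $L^2$ norm of the derivative does not depend on $\lambda$, and it equals
\[
\|g^2/2+(z-\mu)(g^2)'\|_2^2\le C\Bigl(1+\int_\tau^1w^{\gamma(\mu)-3}dw\Bigr)\le C\tau^{-2}\phi_2(\gamma(\mu),\tau).
\]
Here we used that $(z-\mu)L'(z)$ is bounded near $\mu$, and that $z^2(L')^2f$ is integrable in an infinite tail by the Cauchy--Schwarz inequality. Integrating from $\lambda=0$ to $\log(1+d)$ proves (b).
\end{proof}

The next lemma uses the usual stopping argument for Hellinger processes (Jacod and Shiryaev, 2003, Chapter V).

\begin{lemB}\label{seq}
Let Assumption \ref{a1}(b) hold, with $\varepsilon_t$ as in Assumption \ref{a1}(a), and let $\rho_T'=\rho_T+o(s_T^{-2})$. Suppose that, for every $x$, the squared Hellinger distance between $F$ and the law under $Q_T$ of $z_t(\rho_T')$ given $x_t=x$ is at most $(1+x^4)\Delta_T/T$, where $\Delta_T\to0$. Then $\mathrm{TV}(Q_T,P_{T,\rho_T'})\to0$.
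\end{lemB}

\begin{proof}
Write $P=P_{T,\rho_T'}$ and $S_t:=\Delta_TT^{-1}\sum_{i\le t}(1+x_i^4)$, which is known at date $t-1$. For large $T$, either $s_T^2=T$ and $|\rho_T'|\le1+C/T$, or $|\rho_T'|\le1-s_T^{-2}/2$. So $\sum_{0\le i<T}|\rho_T'|^{2i}\le Cs_T^2$. Under $P$, $y_t$ is a weighted sum of independent disturbances, and therefore $\E_Px_t^4\le C$ and $\E_PS_T\to0$.

Fix $\beta\in(0,1)$. Let $\tilde Q$ use the transition law of $Q_T$ at date $t$ if $S_t\le\beta$, and that of $P$ otherwise. Denote the transition densities of $P$ and $\tilde Q$ by $p_t$ and $\tilde q_t$, and put $a_t:=\int(p_t\tilde q_t)^{1/2}$. On every path $\sum_t(1-a_t)\le\beta/2$, so $\prod_ta_t\ge1-\beta/2$. The running product of $(\tilde q_t/p_t)^{1/2}/a_t$ is a $P$-martingale with mean one. Consequently
\[
\E_P\prod_{t\le T}(\tilde q_t/p_t)^{1/2}\ge1-\beta/2,
\]
and $\mathrm{TV}(P,\tilde Q)\le\beta^{1/2}$. The measures $Q_T$ and $\tilde Q$ coincide on $\{S_T\le\beta\}$, so
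\[
\mathrm{TV}(P,Q_T)\le\beta^{1/2}+\tilde Q(S_T>\beta)\le2\beta^{1/2}+\E_PS_T/\beta .
\]
Let $T\to\infty$ and then $\beta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The function $\phi_p(\gamma,s)$ increases with $|s|$, and $\phi_p(\gamma,xs)\le(1+x^4)\phi_p(\gamma,s)$. Apply the triangle inequality through $\varepsilon+xh_Tu$, remove the common noise from the second distance, and use Lemma \ref{hel}. This gives
\begin{align}
H^2\bigl(\varepsilon,\varepsilon+x\{d_T(\varepsilon-\mu)+h_Tu\}\bigr)\le C(1+x^4)\{\phi_4(\gamma_1,h_T)+\phi_2(\gamma(\mu),d_T)\}. \label{one}
\end{align}
Since $\E\varepsilon_t=0$, zero is interior to the support, and $\gamma(0)=\gamma_1$. The result follows from \eqref{key} with $\mu=0$ and Lemma \ref{seq} with $\rho_T'=\rho_T$.
\end{proof}

The following lemma contains the power calculations for both Theorem \ref{t2} and Theorem \ref{t4}.

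\begin{lemB}\label{pow}
Let Assumptions \ref{a1} and \ref{a2} hold, and put $\Delta_{0,T}:=T\{\phi_4(\gamma_1,h_T)+d_T^2\}$.
\begin{itemize}
\item[(a)] If $\Delta_{0,T}\to\infty$, then $Q_T(\CI=\emptyset)\to1$.
\item[(b)] Suppose that $\Delta_{0,T}=O(1)$, that $d_T>0$, and that an endpoint of index $\gamma$ satisfies $T\phi_2(\gamma,d_T)\to\infty$. Then $\rho_T$ is too large if this is the left endpoint, and too small if it is the right endpoint. For $d_T<0$ the conclusions are interchanged.
\end{itemize}
\end{lemB}

\begin{proof}
We drop the subscript $T$ from $h$ and $d$, and take $\bar\rho_T=\rho_T+\mu\omega_Tr_T$, so that $G_x$ is given by \eqref{key}. All expansions are uniform in $|x|\le1$. The negative of the residual has the form \eqref{key} with $(\varepsilon,u,\mu)$ replaced by $(-\varepsilon,-u,-\mu)$ and the same $x,d,h$. A calculation at a left endpoint therefore applies to a right endpoint, with $\prec$ reversed.

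\medskip\noindent\emph{Preliminaries.} At a finite left endpoint $b<0$ of index $\gamma$,
\begin{align}
F(b+w)\sim\ell_0w^\gamma/\gamma\ \text{ as }w\downarrow0,\qquad F(b+w)\le Cw^\gamma\ \text{ for all }w>0. \label{edge}
\end{align}
If $\gamma\in\{2,4\}$, then for small $w>0$ and all real $\xi$,
\begin{align}
\bigl|F(b+w+\xi)-F(b+w)-f(b+w)\xi-\tfrac12f'(b+w)\xi^2\bigr|\le Cw^\gamma\bigl(|\xi/w|^3+|\xi/w|^4\bigr). \label{tay}
\end{align}
For $|\xi|\le w/2$ this follows from $f''(b+w)=O(w^{\gamma-3})$. For $|\xi|>w/2$, each of the four terms on the left is at most $C|\xi|^\gamma$ in absolute value.

We shall use \eqref{tay} to obtain expansions of the form
\begin{align}
G_x(b+w)=F(b+w)+\kappa_TF(b+w)^{1/2}\{\Lambda(x)+o(1)\}, \label{crit}
\end{align}
uniformly on $\mathcal W_T:=\{w:T^{-3/5}/2\le F(b+w)\le2T^{-1/4}\}$, where $0<\kappa_T=O(T^{-1/2})$ and $\kappa_T^2T\log T\to\infty$. Such an expansion implies (S3) whenever $\min_I\Lambda>\max_{I'}\Lambda$. To see this, let $\bar\Lambda$ be the midpoint of these two numbers. Given $p$, choose $w$ with $F(b+w)=p-\kappa_Tp^{1/2}\bar\Lambda$. This equals $p\{1+o(1)\}$ uniformly, so $w\in\mathcal W_T$ and
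\[
G_x(b+w)=p+\kappa_Tp^{1/2}\{\Lambda(x)-\bar\Lambda+o(1)\},
\]
which gives (S3).

\medskip\noindent\emph{Part (a).} Along a subsequence, one of the following three cases holds. In each we find a $\bar\rho_T$ that is both too large and too small, so that Lemma \ref{excl} applies.

\smallskip\noindent\emph{Case 1: $\gamma_1<4$ and $Th^{\gamma_1}\to\infty$.} Let $\mu=b$ be an endpoint of index $\gamma_1$, say the left one. Then
\[
G_x(b)=\E F\Bigl(b-\frac{xhu}{1+xd}\Bigr).
\]
The variable $u$ takes both signs and $\E|u|^{\gamma_1}<\infty$. By \eqref{edge}, $c|xh|^{\gamma_1}\le G_x(b)\le C|xh|^{\gamma_1}$ for large $T$. Thus (S2) holds whenever $\max_{I'}|x|$ is a sufficiently small multiple of $\min_I|x|>0$. We may put $I$ on either side of zero and $I'$ on the other, arbitrarily close to zero.

\smallskip\noindent\emph{Case 2: $T^{1/2}(|d|+h^2)\to\infty$, and either $\gamma_1\ge4$ or $Th^{\gamma_1}=O(1)$.} Take $\mu=0$. Pass to a subsequence along which $(d,h^2)/(|d|+h^2)\to(d_0,h_0)$. For a fixed interior point $w$, we have $G_x(w)=\E F(w+\xi)$ with $\xi=-x(dw+hu)/(1+xd)$. As $F$ is bounded and $C^3$ near $w$, its second-order Taylor remainder is at most $C|\xi|^3$ for all $\xi$. Hence
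\[
G_x(w)=F(w)+(|d|+h^2)\bigl\{-d_0wf(w)x+\tfrac12h_0f'(w)x^2+o(1)\bigr\}.
\]
If $d_0\ne0$ and $w\ne0$, the polynomial is strictly monotone near $x=0$. Its direction changes with the sign of $w$, so (S1) gives both properties. If $d_0=0$, then $h_0=1$ and $Th^4\to\infty$, which forces $\gamma_1\ge4$. Then $f$ is not constant, and we choose $w$ with $f'(w)\ne0$. Two intervals with disjoint ranges of $x^2$ satisfy (S1) in one order, and either of them may be placed on the positive side.

\smallskip\noindent\emph{Case 3: $\gamma_1=4$, $|d|+h^2=O(T^{-1/2})$ and $Th^4\log T\to\infty$.} Let $\mu=b$ be an endpoint of index 4, say the left one. Then $G_x(b+w)=\E F(b+w+\xi)$ with $\xi=-x(dw+hu)/(1+xd)$. On $\mathcal W_T$ we have $cT^{-3/20}\le w\le CT^{-1/16}$, so $h=o(w)$ and $w^2|d|=o(h^2)$. Since $f'(b+w)\sim3\ell_0w^2$, \eqref{tay} gives
\[
G_x(b+w)-F(b+w)=\tfrac32\ell_0w^2h^2\{x^2+o(1)\}+O(w^4|d|+wh^3).
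\]
The last term is $o(w^2h^2)$. This is \eqref{crit} with $\kappa_T=3\ell_0^{1/2}h^2$ and $\Lambda(x)=x^2$. Thus (S3) holds whenever $\min_I|x|>\max_{I'}|x|$, and $I$ may again be on either side of zero.

\medskip\noindent\emph{Part (b).} Since $Td^2=O(1)$, necessarily $\gamma\le2$. It follows that $Th^\gamma\le Th^{\gamma_1}=O(1)$ for large $T$. Take $\mu=0$ and let the endpoint be the left one, $b$. For $w\ge0$,
\[
G_x(b+w)=\E F(b+w+\xi),\qquad \xi=-\frac{x\{d(b+w)+hu\}}{1+xd}.
\]
Let $I$ be any interval in $[-1,1]$ on which $xd>0$, and $I'$ any on which $xd<0$. It suffices to show that $I\prec I'$.

If $\gamma<2$, then $T|d|^\gamma\to\infty$, so $h=o(|d|)$. By \eqref{edge} and dominated convergence,
\[
G_x(b)=\ell_0\gamma^{-1}|bd|^\gamma\{(x\,\mathrm{sgn}\,d)_+^\gamma+o(1)\},
\]
and (S2) holds.

If $\gamma=2$, then $Td^2\log T\to\infty$ and $|d|+h=O(T^{-1/2})$. On $\mathcal W_T$ we have $cT^{-3/10}\le w=o(1)$. By \eqref{tay},
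\[
G_x(b+w)-F(b+w)=\ell_0w|bd|\{x\,\mathrm{sgn}\,d+o(1)\}+O(T^{-1}),
\]
and $T^{-1}=o(w|d|)$. This is \eqref{crit} with $\kappa_T=(2\ell_0)^{1/2}|bd|$ and $\Lambda(x)=x\,\mathrm{sgn}\,d$, so (S3) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(a) Under $H_0$ and at the true root, $F_t=F$ in Lemma \ref{unif}. For two full cells, $A_i=F^{-1}(U_i)$ and $B_i=F^{-1}(U_i')$. A strict inequality between two residuals implies the same inequality between the corresponding uniforms. Hence $R(A,B)\le R(U,U')$, even when $F$ has atoms. There are $2m^4$ ordered pairs of cells of opposite signs, so the true root is discarded with probability at most
\[
\sum_{m\ge2}2m^4\frac{\alpha}{2m^6}<\alpha .
\]

(b) Along a subsequence, either $\Delta_{0,T}\to\infty$, or $\Delta_{0,T}=O(1)$ and $d_T$ has constant sign. In the first case, apply Lemma \ref{pow}(a). In the second, $T\phi_2(\gamma_1,d_T)\to\infty$, so $\rho_T$ is too large or too small by Lemma \ref{pow}(b). Lemma \ref{excl} completes the proof.
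\end{proof}

\section*{Appendix C: Proofs of Results in Sections 3 and 4}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\mu$ be an endpoint of index $\gamma_1$ if $\gamma_1<\infty$, and let $\mu=0$ otherwise. In both cases $\gamma(\mu)=\gamma_2$. Put $\rho_T':=\rho_T+\mu\omega_Tr_T=\rho_T+\mu d_T/s_T$. Since $Td_T^2\le\Delta_{2,T}$ for large $T$,
\[
\rho_T'-\rho_T=o(s_T^{-1}T^{-1/2})=o(s_T^{-2}).
\]
The result follows from \eqref{key}, \eqref{one} and Lemma \ref{seq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Part (a) follows from Theorem \ref{t2}(a), since an empty set does not contain $\rho_T$. For (b), Lemma \ref{pow}(a) handles subsequences with $\Delta_{0,T}\to\infty$. So assume that $\Delta_{0,T}=O(1)$ and that $d_T$ has constant sign. Then $T\phi_2(\gamma_2,d_T)\to\infty$. As $\phi_2(\gamma_1,d)\ge\phi_2(\gamma_2,d)$ for small $|d|$, Lemma \ref{pow}(b) applies at both endpoints. One makes $\rho_T$ too large and the other makes it too small. By Lemma \ref{excl}, $Q_T(\CI=\emptyset)\to1$.
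\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
The moments of $v_t$ follow from $\E\zeta_t=0$ and $\E(\varepsilon_t-b)^2=1+b^2$. The statements about level do not involve $v_t$. Put $\theta:=\omega_Ts_T$.

For the lower bounds, condition on $x_t=x$ and $\zeta_t=\zeta$. At $\rho_T':=\rho_T+b\omega_Tr$ the residual is
\[
\varepsilon_t+x\theta(r+r'\zeta)(\varepsilon_t-b).
\]
Since $\gamma(b)>2$, Lemma \ref{hel}(b) and convexity bound the squared Hellinger distance from $F$, after averaging over $\zeta$, by $Cx^2\theta^2$. If $T\theta^2\to0$, then $\rho_T'-\rho_T=o(s_T^{-1}T^{-1/2})$, and Lemma \ref{seq} gives the conclusion of Theorem \ref{t3}.

At $\rho_T$, and for $|x\theta|\le1/2$, the residual is
\[
(1+x\theta r)\Bigl\{\varepsilon_t+\frac{x\theta r'\zeta}{1+x\theta r}(\varepsilon_t-b)\Bigr\}.
\]
This is a dilation about $b$ followed by a dilation about zero. Two applications of Lemma \ref{hel}(b), with convexity, give the bound $C|x\theta|^\gamma$. The same bound is trivial for $|x\theta|>1/2$. Lemma \ref{seq} now gives the conclusion of Theorem \ref{t1}.

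For the upper bounds, take $\bar\rho_T=\rho_T$. For $|x|\le1$ and large $T$,
\[
G_x(w)=\E F\Bigl(w-\frac{x\theta\{rw+r'\zeta(w-b)\}}{1+x\theta(r+r'\zeta)}\Bigr).
\]
At $w=b$ this is zero when $xr<0$, and by \eqref{edge} it is at least $c|x\theta|^\gamma$ when $xr>0$. If $T\theta^\gamma\to\infty$, then (S2) and Lemma \ref{excl} give $Q_T(\rho_T\notin\CI)\to1$.

At an interior point, $G_x(w)=F(w)-x\theta rwf(w)+O(\theta^2)$. If $T\theta^2\to\infty$, we apply (S1) at one negative and one positive $w$. This shows that $\rho_T$ is both too large and too small, and Lemma \ref{excl} gives $Q_T(\CI=\emptyset)\to1$.
\end{proof}

\end{document}
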